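# Data Poisoning Attacks on Stochastic Bandits: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

An attacker who edits the rewards of a bandit algorithm can steer it toward a poor arm. The main theorem of Liu and Shroff (2019) asserts that this can be done to every logarithmic-regret algorithm at logarithmic cost, with no knowledge of the algorithm or the mean rewards. We give a short proof of this assertion, with the same hypothesis, success probability and total cost bound. The proof uses one tail bound and counts the points of a box. It falls short of the printed statement in two respects: the attack rule is different, and the per-round cost bound is weaker. Both must change, because the printed statement is false. Against UCB, every successful attack obeying the printed per-round bound has polynomial total cost.

## 1. Introduction

A bandit algorithm learns only from the rewards reported to it, so whoever controls those reports has power over its choices. Jun et al. (2018) showed that a logarithmic amount of tampering is enough to control $\epsilon$-greedy and UCB. Liu and Shroff (2019, Theorem 4) then stated that a single strategy, the Adaptive attack by Constant Estimation (ACE), does the same to every algorithm with logarithmic regret. ACE re-estimates the gap to the target arm in every round. Its analysis tracks these estimates with time-uniform confidence intervals and then invokes the learner's regret bound.

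Garcelon et al. (2020) pointed out that the rewards produced by ACE are non-stationary, so the regret bound need not apply to them. They, and later Rangi et al. (2022), avoid the problem by overwriting non-target rewards with rewards of mean zero. These arguments are very short, but they need a known lower bound on the target's mean, which the theorem does not provide. Wang et al. (2024) use perturbations that are fixed at an arm's first pull, and analyze that attack for UCB1 and $\epsilon$-greedy. We know of no earlier complete proof for arbitrary learners and arbitrary unknown means.

This paper makes two contributions.

1. We prove the algorithm-independent attack guarantee using one sample per arm (Theorem 1). The attacker rounds a one-sample gap estimate, adds a random integer and never updates the result. The proof needs no running averages, time-uniform concentration or auxiliary lemmas.
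2. We show that the theorem as printed cannot be proved (Theorem 2). ACE fails against the UCB algorithm of the original paper, on the instances used in its experiments, and no other attack meets all the printed conclusions.

Our counting step is an instance of the maximal-leakage inequality of Esposito et al. (2019), which refines a description-length bound of Dwork et al. (2015). We derive the case we need in one line. Combining rounding with randomness to stabilize an estimate is also familiar from replicable learning (Impagliazzo et al., 2022). The last step of our lower bound examines the final pull of the target arm, as in Zuo (2024).

Section 2 fixes the model, Section 3 states the results and Section 4 concludes. All proofs are in Appendix A.

## 2. Problem Formulation

There are $K\ge2$ arms with unknown means $\mu_a\in\mathbb R$. The $n$-th pull of arm $a$ yields $\mu_a+\eta_{a,n}$. The noise variables are independent, zero-mean and $\sigma$-subGaussian, with $\sigma>0$. We write $a_t$ and $r_t$ for the arm and reward of round $t$, and $N_a(t)$ for the number of pulls of $a$ through round $t$.

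Fix $\delta\in(0,1/2)$. As in the original theorem, the unattacked learner has regret $O(\log T)$ with probability at least $1-\delta$ on every instance. That is, for every mean vector $\nu\in\mathbb R^K$ there is a finite $\kappa(\nu)$ such that, for each $T\ge2$, the run with means $\nu$ satisfies

$$
\mathbb P\Big\{\sum_a\big(\max_i\nu_i-\nu_a\big)N_a(T)>\kappa(\nu)\log T\Big\}\le\delta. \tag{H}
$$

We need (H) only for the given noise distributions, and we assume no regularity of $\kappa$.

### 2.1 Online attack system model

After seeing $(a_t,r_t)$, the attacker chooses $\epsilon_t\in\mathbb R$, and the learner receives $r_t+\epsilon_t$. The total cost is $C(T)=\sum_{t\le T}|\epsilon_t|$. The attacker knows $K$, $\sigma$, $\delta$ and a target arm $a^*$. It does not know the means, the learner or $T$. Put

$$
\Delta_a=\mu_a-\mu_{a^*},\qquad [x]^+=\max\{x,0\},\qquad
\beta(n)=\sqrt{\frac{2\sigma^2}{n}\log\frac{\pi^2Kn^2}{3\delta}},\qquad b=\beta(1).
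$$

We take $a_1=a^*$. This convention is explicit in Zuo (2024). It is implicit in Liu and Shroff (2019), since ACE is undefined until the target has been pulled. Proposition 1 shows that it cannot simply be dropped.

## 3. Online Attacks

Let $\hat\mu_a(t)$ be the average unpoisoned reward of arm $a$ through round $t$. ACE sets

$$
\epsilon_t=-\mathbf 1\{a_t\ne a^*\}\big[\hat\mu_{a_t}(t)-\hat\mu_{a^*}(t)+\beta(N_{a_t}(t))+\beta(N_{a^*}(t))\big]^+ .
$$

Theorem 4 of Liu and Shroff claims that under (H), with probability at least $1-2\delta$, ACE achieves

$$
N_{a^*}(T)=T-o(T), \tag{1}
$$

$$
C(T)=O\Big(\sum_{a\ne a^*}\big([\Delta_a]^++4\beta(1)\big)\log T\Big), \tag{2}
$$

$$
|\epsilon_t|\le\mathbf 1\{a_t\ne a^*\}\big([\Delta_{a_t}]^++2\beta(N_{a_t}(t))+2\beta(N_{a^*}(t))\big). \tag{3}
$$

We obtain (1) and (2), and then show that (3) is incompatible with them.

### 3.1 Oracle constant attacks

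An attacker who knows the means can subtract a constant $C_a>\Delta_a$ from every reward of each arm $a\neq a^*$ (Jun et al., 2018). The learner then faces an ordinary instance whose best arm is $a^*$, and (H) applies.

Freezing an estimate of $\Delta_a$ does not by itself recover this argument. The estimate depends on noise that the learner also sees, so it might select exactly the instance on which the learner fails. The remedy is to confine the constants to a fixed finite set and make them nearly uniform on it.

### 3.2 Adaptive attack by one-sample estimation

Let $X_a=\mu_a+\eta_{a,1}$ be the first unpoisoned reward of arm $a$. For each $a\ne a^*$, the attacker draws $J_a$ uniformly from $\{1,\dots,4K\}$, independently of everything else. At the first pull of $a$ it computes

$$
Z_a=\Big\lceil\frac{X_a-X_{a^*}}{4b}\Big\rceil+J_a,\qquad C_a=4b\,[Z_a]^+ . \tag{4}
$$

It subtracts $C_a$ from every reward of $a$, including the first. It never alters the target arm.

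**Theorem 1.** *Let $\delta\in(0,1/2)$ and let the learner satisfy (H). There is a constant $M$, independent of $T$, such that for each $T\ge2$, with probability at least $1-2\delta$, attack (4) gives*

$$
N_{a^*}(T)\ge T-M\log T,\qquad
C(T)\le\Big(\max_{a\ne a^*}[\Delta_a]^++2\beta(1)\Big)M\log T,
$$

*and, in every round,*

$$
|\epsilon_t|\le\mathbf 1\{a_t\ne a^*\}\big([\Delta_{a_t}]^++(16K+6)\beta(1)\big).
$$

*In particular, (1) and (2) hold.*

Appendix A.1 contains the proof. The constant $M$ is $1/(2b)$ times the learner's largest regret constant over an explicit finite set of instances, each with gaps at least $2b$. If the learner's guarantee holds for all $T$ simultaneously, the same proof gives the conclusion for all $T$ simultaneously.

### 3.3 Limits of adaptive attacks

Take two arms with $\mu_1=\Delta>0$, $\mu_2=0$ and $a^*=2$. Consider the UCB algorithm used by Liu and Shroff. After pulling arm 2 and then arm 1, in round $t$ it chooses an arm that maximizes the average observed reward plus $3\sigma\sqrt{\log t/N_a(t-1)}$.

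**Theorem 2.** *In this setting there are an event $E$ with $\mathbb P(E)\ge1-\delta$ and constants $c>0$ and $T_0$, depending only on $\Delta,\sigma,\delta$, such that:*

1. *UCB satisfies (H).*
2. *On $E$, ACE satisfies (3) in every round.*
3. *On $E$, for $T\ge T_0$, every attack that satisfies (3) through round $T$ and achieves $N_2(T)\ge0.9T$ has $C(T)\ge T^c$.*

See Appendix A.2 for the proof. It follows that ACE achieves (1) and (2) with probability at most $\delta$, and that any attack achieves (1)–(3) with probability at most $\delta$. This contradicts the printed theorem whenever $\delta<1/3$. In particular, it covers Gaussian noise with $\delta=0.05$, the setting of the original experiments.

Our last result explains the convention $a_1=a^*$. Wang et al. (2024) found a related first-pull obstruction for learners that test for attacks.

**Proposition 1.** *Let $K=2$ and $a^*=2$. Some learner satisfies (H), starts with arm 1, and has the following property. For every attacker that leaves arm 2 unaltered, the probability that arm 2 is pulled only once tends to $1$ as $\mu_2\to-\infty$ with $\mu_1$ fixed.*

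The proof is in Appendix A.3.

## 4. Conclusion

Every logarithmic-regret learner that starts at the target arm can be hijacked at logarithmic cost, and one sample per arm is all the attacker needs. Continually refining the estimates is what defeats ACE: its margin shrinks, and UCB keeps exploring. We have not determined the best dependence on $K$ in the per-round bound of Theorem 1.

## A. Details on the Online Attacks

### A.1 Proof of Theorem 1

Let $\omega$ consist of all the noise variables and the learner's random coins. For an integer vector $z=(z_a)_{a\ne a^*}$, define means $\nu^z_a=\mu_a-4b[z_a]^+$ and $\nu^z_{a^*}=\mu_{a^*}$. Let $B_z$ be the set of $\omega$ for which the unattacked run with means $\nu^z$ has regret above $\kappa(\nu^z)\log T$. By (H), $\mathbb P(B_z)\le\delta$. The attacked run coincides, round by round, with the run with means $\nu^Z$ and the same $\omega$.

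*The vector $Z$ lies in a fixed box.* Except with probability $2Ke^{-b^2/(2\sigma^2)}=6\delta/\pi^2$, every arm has $|\eta_{a,1}|<b$. In that case $(X_a-X_{a^*})/(4b)$ is within $1/2$ of $\Delta_a/(4b)$, so its ceiling is $k_a$ or $k_a+1$, where $k_a=\lceil\Delta_a/(4b)-1/2\rceil$. Hence $Z$ belongs to the deterministic set

$$
G=\prod_{a\ne a^*}\{k_a+1,\dots,k_a+4K+1\}.
$$

*The regret bound holds at $Z$.* Given $\omega$, each value of $Z$ has probability at most $(4K)^{-(K-1)}$. Therefore

$$
\mathbb P\{Z\in G,\ \omega\in B_Z\}\le\sum_{z\in G}\frac{\mathbb P(B_z)}{(4K)^{K-1}}\le\Big(1+\frac1{4K}\Big)^{K-1}\delta\le e^{1/4}\delta .
$$

Since $6/\pi^2+e^{1/4}<2$, with probability at least $1-2\delta$ we have both $Z\in G$ and $\omega\notin B_Z$. Assume this from now on.

*The regret controls the pulls and the cost.* Membership in $G$ gives

$$
\Delta_a+2b\le C_a\le[\Delta_a]^++(16K+6)b .
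$$

The right inequality is the per-round bound. The left one says that $a^*$ is best in $\nu^Z$, with gaps $C_a-\Delta_a\ge2b$. Put $M=\max_{z\in G}\kappa(\nu^z)/(2b)$. Since $\omega\notin B_Z$,

$$
\sum_{a\ne a^*}(C_a-\Delta_a)N_a(T)\le2bM\log T .
$$

Thus $\sum_{a\ne a^*}N_a(T)\le M\log T$, and

$$
C(T)=\sum_{a\ne a^*}C_aN_a(T)\le\sum_{a\ne a^*}\Delta_aN_a(T)+2bM\log T\le\Big(\max_{a\ne a^*}[\Delta_a]^++2b\Big)M\log T. \qquad\blacksquare
$$

### A.2 Proof of Theorem 2

Let $\gamma=2\pi^2/(3\delta)>13$, so that $\beta(n)^2=2\sigma^2\log(\gamma n^2)/n$. Let $w(s,n)=3\sigma\sqrt{\log s/n}$. We use three elementary facts:

- $\beta(n)$ decreases, because $\gamma>e^2$, and $n\beta(n)$ increases.
- $\sum_{i\le n}\beta(i)\le2n\beta(n)$, because $\sum_{i\le n}i^{-1/2}\le2\sqrt n$.
- $\beta(n)\le w(s,n)$ when $s\ge\max\{\gamma,n\}$, because then $\gamma n^2\le s^3$.

Following Jun et al. (2018), let $E$ be the event that $|\sum_{i\le n}\eta_{a,i}|<n\beta(n)$ for both arms and all $n\ge1$. The subGaussian tail bound gives $\mathbb P(E^c)\le\sum_n4/(\gamma n^2)=\delta$. We work on $E$. By the third fact, in any round $s\ge\gamma$ the UCB index of an unaltered arm with $n$ earlier pulls lies between its mean and its mean plus $2w(s,n)$.

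**Part 1.** Take arbitrary means and no attack. If an arm with gap $g>0$ and $n$ earlier pulls is chosen in a round $s\in[\gamma,T]$, then $g\le2w(s,n)$. That arm is therefore pulled at most $\gamma+1+36\sigma^2g^{-2}\log T$ times, which proves (H).

**Part 2.** Substitute $\hat\mu_1(t)-\hat\mu_2(t)\le\Delta+\beta(N_1(t))+\beta(N_2(t))$ into the definition of ACE.

**Part 3.** By (3), arm 2 is unaltered. Let $S_n$ be the sum of the first $n$ poisoned rewards of arm 1, with $S_0=0$, and put $A=5\gamma+10$. We first show that

$$
S_n\ge-An\beta(n)\qquad\text{for }1\le n\le N_1(T). \tag{5}
$$

Let $k\le n$ be the largest index such that arm 2 has at most $k$ pulls at the time of the $k$-th pull of arm 1. The index $k=1$ qualifies, so $k$ exists. This pull occurs in a round $s\le2k$. There are two cases.

- If $s<\gamma$, then $k-1<\gamma$. Each perturbation has size at most $\Delta+4\beta(1)$, so $S_{k-1}\ge-5(k-1)\beta(1)\ge-5\gamma\beta(1)$.
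- If $s\ge\gamma$, then $k\ge2$ and the index of arm 2 is nonnegative. Arm 1 was chosen, so its index is nonnegative too. Hence $S_{k-1}\ge-3\sigma\sqrt{k\log(2k)}\ge-\tfrac32k\beta(k)$, using $\gamma\ge4$.

In both cases $S_{k-1}\ge-5\gamma n\beta(n)$.

The noise in pulls $k,\dots,n$ sums to at least $-2n\beta(n)$. The $k$-th perturbation has size at most $\Delta+4\beta(1)$. For $k<i\le n$, arm 2 has more than $i$ pulls at the $i$-th pull of arm 1, so that perturbation has size at most $\Delta+4\beta(i)$. The terms $\Delta$ cancel against the mean of arm 1, leaving

$$
S_n-S_{k-1}\ge-2n\beta(n)-4\sum_{i\le n}\beta(i)\ge-10n\beta(n).
$$

This proves (5).

Now suppose $T\ge3$ and $N_2(T)\ge0.9T$. Let $t\ge0.9T$ be the last round up to $T$ in which arm 2 is pulled. Put $n=N_1(t-1)$ and $m=N_2(t-1)$. Then $1\le n\le0.1T$ and $m\ge0.9T-1\ge4n$. Since UCB chose arm 2,

$$
\frac{S_n}{n}+w(t,n)\le\beta(m)+w(t,m)\le\beta(n)+\tfrac12w(t,n). \tag{6}
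$$

Together, (5) and (6) give $w(t,n)\le2(A+1)\beta(n)$. Squaring yields $9\log t\le8(A+1)^2\log(\gamma n^2)$, so

$$
n\ge\gamma^{-1/2}(0.9T)^{9/(16(A+1)^2)} .
$$

Inequality (6) also gives $S_n\le n\beta(n)$, whereas the same $n$ rewards summed to at least $n(\Delta-\beta(n))$ before poisoning. Therefore $C(T)\ge n(\Delta-2\beta(n))$. Since $\beta(n)\to0$, this is at least $T^c$ with $c=1/(2(A+1)^2)$ once $T$ exceeds a threshold depending only on $\Delta,\sigma,\delta$. $\blacksquare$

### A.3 Proof of Proposition 1

The learner pulls arm 1 and then arm 2. If the first observation exceeds the second by at least $2b$, it plays arm 1 forever. Otherwise it continues as UCB.

Without an attack, on the event $E$ of Appendix A.2, it commits only when arm 1 is best. When it does not commit, Part 1 of that proof applies unchanged. So (H) holds.

Under an attack, the first observation is a finite random variable whose law does not depend on $\mu_2$. The second is $\mu_2+\eta_{2,1}$. The probability of committing to arm 1 therefore tends to $1$ as $\mu_2\to-\infty$. $\blacksquare$
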